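# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR THE PARTIAL REGULARIZATION OF A SUM OF TWO MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Let $A$ and $B$ be maximal monotone operators on $\mathbb R^n$, let $A_\lambda$ be the Moreau-Yosida approximation of $A$, and suppose that $A_\lambda+B$ has a zero for each $\lambda$ in a positive sequence tending to $0$. A theorem of Mahey and Pham Dinh Tao describes the limiting behaviour of these zeros. We give a shorter proof of its four parts, using only one monotonicity inequality, the closedness of the graphs and the Bolzano-Weierstrass theorem. The proof applies to all monotone operators on $\mathbb R^n$ with closed graphs. For maximal operators, a separate argument shows that the boundedness assumption of the fourth part is redundant.*

**Résumé.** — *Soient $A$ et $B$ maximaux monotones sur $\mathbb R^n$, tels que $A_\lambda+B$ ait un zéro pour chaque $\lambda$ d'une suite positive tendant vers $0$. Nous abrégeons la preuve du théorème de Mahey et Pham Dinh Tao sur le comportement limite de ces zéros. La preuve vaut pour des opérateurs monotones de graphe fermé. Dans le cas maximal, l'hypothèse de bornitude de la quatrième assertion est superflue.*

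## 1. INTRODUCTION

Let $A$ and $B$ be maximal monotone operators on $X=\mathbb R^n$. We are concerned with the inclusion

$$\text{Find } x\in X \text{ such that } 0\in Ax+Bx \tag{$P$}$$

and with its partial regularization

$$\text{Find } x\in X \text{ such that } 0\in A_\lambda x+Bx, \tag{$P_\lambda$}$$

where $\lambda>0$ and $A_\lambda=\frac1\lambda\left(I-(I+\lambda A)^{-1}\right)$. The main result of Mahey and Pham Dinh Tao [9, Theorem 2] relates the solutions $x_\lambda$ of $(P_\lambda)$, assumed to exist, and the vectors $y_\lambda=A_\lambda x_\lambda$ to the solutions of $(P)$ as $\lambda\downarrow0$. It does not require $A+B$ to be maximal. See Combettes [6, §8.4.2] for a recent account of partial regularization.

We know of three approaches to this result.

- The original proof [9] first places a limit point of $x_\lambda$ in $\overline{D(A)}\cap\overline{D(B)}$. It then controls $(I+\lambda A)^{-1}x_\lambda$ through two facts: the resolvent is an everywhere defined contraction (Minty's theorem), and it tends to the projection onto the convex set $\overline{D(A)}$. The limit of $y_\lambda$ is identified by projecting the origin onto an intersection of closed convex values of $A$ and $-B$.
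- The argument for $I+A+B$ in Brezis [3, pp. 34-35], for a theorem going back to Brezis, Crandall and Pazy [4], can be adapted. One compares two values of the parameter to get $\langle y_\lambda-y_\mu,\lambda y_\lambda-\mu y_\mu\rangle\le0$. A lemma of Crandall and Pazy [7] then shows that $y_\lambda$ is Cauchy if it is bounded.
- One may pass to the dual problem of Attouch and Théra [1], of which $y_\lambda$ solves the Tikhonov regularization, and study that regularization. See Moudafi [10], and Bauschke, Combettes and Reich [2], summarized in [11, Fact 2.6]. We have not had the text of [10] at hand, and our attribution to it is from memory.

All three approaches compare $y_\lambda$ with a solution of $(P)$ by monotonicity, and all three pass to the limit in a graph. Our purpose is to show that in $\mathbb R^n$ these two common steps already prove the whole theorem. The resolvent theory, the convexity arguments, the two-parameter lemma and the dual problem can all be omitted. The economy comes from taking limits of the *pair* $(x_\lambda,y_\lambda)$, and from keeping the term that the Cauchy-Schwarz inequality discards in [9].

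The two steps themselves are not new. The inequality $\langle y-y_\lambda,y_\lambda\rangle\ge0$ occurs in the proof of the first part of [9, Theorem 2]. Using such an inequality to single out an element of least norm is the classical device of Tikhonov regularization (Browder [5]). Our contribution is the reduction of the proof to these steps.

Sections 2 and 3 contain the complete proof, which relies on none of the works cited. Section 4 is a complement and is not used in it.

## 2. PRELIMINARY RESULTS

An operator $A$ is monotone if $\langle y-u,x-a\rangle\ge0$ whenever $y\in Ax$ and $u\in Aa$. If it is maximal monotone, then

$$Gr(A)=\bigcap_{(a,u)\in Gr(A)}\{(x,y)\mid\langle y-u,x-a\rangle\ge0\},$$

so its graph is closed. We may therefore work, until the end of section 3, under the weaker assumption

$$A \text{ and } B \text{ are monotone operators on } \mathbb R^n \text{ with closed graphs.} \tag{H}$$

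Put $K(x)=Ax\cap(-Bx)$, so that $x$ solves $(P)$ exactly when $K(x)\ne\emptyset$.

As in [9], we are given positive numbers $\lambda_k\to0$ and, for each $k$, a solution $x_k$ of $(P_{\lambda_k})$. We set $y_k=A_{\lambda_k}x_k$. By the definition of $A_\lambda$, this equality says that $x_k\in(I+\lambda_kA)(x_k-\lambda_ky_k)$. The data thus amount to

$$y_k\in A(x_k-\lambda_ky_k),\qquad -y_k\in Bx_k. \tag{1}$$

A limit point of a sequence means the limit of a subsequence.

## 3. MAIN CONVERGENCE RESULT

For maximal monotone operators, the following statement is Theorem 2 of [9].

**THEOREM 1:** *Assume* (H), *let $0<\lambda_k\to0$, and let $(x_k,y_k)$ satisfy* (1) *for all $k$.*

1. *If $x$ solves $(P)$ and $y\in K(x)$, then $\|y_k\|\le\|y\|$ for all $k$.*
2. *If $\{y_k\}$ is bounded, every limit point of $\{x_k\}$ solves $(P)$.*
3. *If $\{x_k\}$ has a limit point, then $(P)$ is solvable if and only if $\{y_k\}$ is bounded.*
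4. *If $x^*$ is the only solution of $(P)$ and $\{x_k\}$ is bounded, then $K(x^*)$ has a unique element $y^*$ of least norm, and $(x_k,y_k)\to(x^*,y^*)$.*

*Proof:*

1. Adding the monotonicity inequalities of $A$ and $B$ gives

$$0\le\langle y_k-y,\,x_k-\lambda_ky_k-x\rangle+\langle y-y_k,\,x_k-x\rangle=\lambda_k\langle y-y_k,\,y_k\rangle. \tag{2}$$

Expanding $\|y_k+(y-y_k)\|^2$, we obtain the claim in the stronger form

$$\|y_k\|^2+\|y-y_k\|^2\le\|y\|^2. \tag{3}$$

2. Since $\{y_k\}$ is bounded, any limit point $\bar x$ of $\{x_k\}$ is the first component of a limit point $(\bar x,\bar y)$ of $\{(x_k,y_k)\}$. For every such pair, (1) passes to the limit, because $\lambda_ky_k\to0$ and the graphs are closed. Hence $\bar y\in K(\bar x)$.

3. Part 1 gives "only if" and part 2 gives "if".

4. By part 1, the sequence $\{(x_k,y_k)\}$ is bounded. Let $(\bar x,\bar y)$ be any of its limit points. As just shown, $\bar y\in K(\bar x)$, so $\bar x=x^*$. Passing to the limit in (3) shows that $\|\bar y\|<\|y\|$ for every other $y\in K(x^*)$. Thus $\bar y$ is the unique element of least norm of $K(x^*)$, and the bounded sequence, having only one limit point, converges. ∎

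*Remarks:*

1. The tools omitted from the original proof are not being used implicitly, since they fail under (H). In $\mathbb R$, take $Gr(A)=\{(0,-1),(0,1)\}$ and $B\equiv-1$. The resolvent of $A$ is defined only at $\pm\lambda$, and $A0$ is not convex. Theorem 1 still applies, with $(x_k,y_k)=(\lambda_k,1)$.

2. Neither half of (H) can be dropped, even in $\mathbb R$.
   - Let $Ax=1-x$, $Gr(B)=\{0\}\times\mathbb R$ and $\lambda_k<1$. The graphs are closed, but $K(0)=\{1\}$ and $y_k=1/(1-\lambda_k)>1$, so part 1 fails.
   - Let $Gr(A)=(-\infty,0)\times\{1\}$ and $Bx=x-1$. Both operators are monotone and $(x_k,y_k)=(0,1)$, but $(P)$ has no solution, so part 2 fails.

The same computation gives the strongly monotone refinement, which is stated in [9, Theorem 3] with a reference to [3] in place of a proof.

**THEOREM 2:** *Under the assumptions of Theorem 1, let $B$ be strongly monotone with constant $\alpha>0$. Then $(P)$ has a solution $x^*$, necessarily unique, if and only if $\{y_k\}$ is bounded. In that case $(x_k,y_k)\to(x^*,y^*)$, where $y^*$ is the element of least norm of $K(x^*)$, and*

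$$\alpha\|x_k-x^*\|^2\le\lambda_k\|y^*\|\,\|y_k-y^*\|.$$

*Proof:* The operator $A+B$ is strongly monotone, so it has at most one zero. By (1) and the strong monotonicity of $B$, we have $\alpha\|x_k-x_1\|\le\|y_k-y_1\|$. Hence $\{x_k\}$ is bounded whenever $\{y_k\}$ is, and the equivalence and the convergence follow from Theorem 1.

Finally, for $(x,y)=(x^*,y^*)$, the left-hand side of (2) can be replaced by $\alpha\|x_k-x^*\|^2$. The right-hand side is at most $\lambda_k\|y_k-y^*\|\,\|y^*\|$ by part 1. ∎

## 4. MORE ON THE BOUNDEDNESS OF $\{x_k\}$

So far, maximality has served only to close the graphs. Used in full, it removes one hypothesis from part 4. The argument combines the affine functions of Eckstein and Svaiter [8] with the usual recession argument of convex analysis.

**THEOREM 3:** *Let $A$ and $B$ be maximal monotone on $\mathbb R^n$, let $0<\lambda_k\to0$, and let $(x_k,y_k)$ satisfy* (1) *for all $k$. If the solution set of $(P)$ is nonempty and bounded, then $\{x_k\}$ is bounded. In particular, for maximal operators, part 4 of Theorem 1 holds without assuming that $\{x_k\}$ is bounded.*

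*Proof:* To each $(a,u)\in Gr(A)$ and $(b,v)\in Gr(B)$ we associate

$$\varphi(x,y)=\langle y-u,\,x-a\rangle+\langle -y-v,\,x-b\rangle.$$

The terms $\pm\langle y,x\rangle$ cancel, so $\varphi$ is affine. The infimum of the first summand over $Gr(A)$ is $0$ if $y\in Ax$, and by maximality it is negative (possibly $-\infty$) otherwise. The same holds for the second summand and the relation $-y\in Bx$. Therefore

$$y\in K(x)\iff\varphi(x,y)\ge0\ \text{ for all these } \varphi. \tag{4}$$

Moreover, (1) and monotonicity give

$$\varphi(x_k,y_k)\ge\lambda_k\langle y_k-u,\,y_k\rangle\ge-\lambda_k\|u\|^2/4. \tag{5}$$

Fix a solution $x$ and $y\in K(x)$, and choose $R>0$ so large that no solution lies at distance $R$ from $x$. Suppose that $\|x_k-x\|\ge R$ for infinitely many $k$. For those $k$, put

$$t_k=\frac{R}{\|x_k-x\|}\in(0,1],\qquad w_k=(1-t_k)(x,y)+t_k(x_k,y_k).$$

The first component of $w_k$ lies at distance $R$ from $x$, and the second is bounded by part 1 of Theorem 1. Hence $\{w_k\}$ has a limit point $(\bar x,\bar y)$ with $\|\bar x-x\|=R$.

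Since each $\varphi$ is affine, (4) and (5) give $\varphi(w_k)\ge-\lambda_k\|u\|^2/4$, and so $\varphi(\bar x,\bar y)\ge0$. By (4), $\bar x$ solves $(P)$, which contradicts the choice of $R$. ∎

## 5. CONCLUSION

In $\mathbb R^n$, the theorem of Mahey and Pham Dinh Tao follows from inequality (3) and a passage to the limit in (1). This proof is simpler than the approaches recalled in the introduction, in that it keeps only the two steps they share and adds no auxiliary result.

As in [9], the solvability of the regularized problems is assumed and the dimension is finite. In an infinite dimensional Hilbert space our compactness argument does not apply as written, and the Crandall-Pazy lemma remains the natural way to obtain the strong convergence of $\{y_k\}$.

## REFERENCES

[1] H. ATTOUCH and M. THÉRA, A general duality principle for the sum of two operators, *J. Convex Anal. 3*, 1996, pp. 1-24.

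[2] H. H. BAUSCHKE, P. L. COMBETTES and S. REICH, The asymptotic behavior of the composition of two resolvents, *Nonlinear Anal. 60*, 2005, pp. 283-301.

[3] H. BREZIS, *Opérateurs maximaux monotones*, Mathematics Studies 5, North Holland, 1973.

[4] H. BREZIS, M. G. CRANDALL and A. PAZY, Perturbations of nonlinear maximal monotone sets in Banach space, *Comm. Pure Appl. Math. 23*, 1970, pp. 123-144.

[5] F. E. BROWDER, Existence and approximation of solutions of nonlinear variational inequalities, *Proc. Nat. Acad. Sci. USA 56*, 1966, pp. 1080-1086.

[6] P. L. COMBETTES, The geometry of monotone operator splitting methods, *Acta Numerica 33*, 2024; arXiv:2310.08443.

[7] M. G. CRANDALL and A. PAZY, Semi-groups of nonlinear contractions and dissipative sets, *J. Funct. Anal. 3*, 1969, pp. 376-418.

[8] J. ECKSTEIN and B. F. SVAITER, A family of projective splitting methods for the sum of two maximal monotone operators, *Math. Program. 111*, 2008, pp. 173-199.

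[9] P. MAHEY and PHAM DINH TAO, Partial regularization of the sum of two maximal monotone operators, *M2AN 27*, 3, 1993, pp. 375-392.

[10] A. MOUDAFI, On the regularization of the sum of two maximal monotone operators, *Nonlinear Anal. 42*, 2000, pp. 1203-1208.

[11] X. WANG and H. H. BAUSCHKE, *Compositions and averages of two resolvents: relative geometry of fixed points sets and a partial answer to a question by C. Byrne*, arXiv:1003.4793, 2010.
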